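# Annotation Design for Probabilistic Label Spreading: Sharp Risk Bounds and the Cost of Uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic label spreading estimates soft labels by diffusing $m$ noisy annotations over a neighborhood graph. The annotated points are usually drawn uniformly. We ask how their placement affects the error, and we determine the worst-case mean squared error, up to constants, for every design that covers the data evenly at the scale of the diffusion. The answer is the usual bias–variance trade-off, with the variance multiplied by an explicit integral involving the Newtonian potential of the annotations. On large, sparse graphs of intrinsic dimension $d\ge5$, uniform sampling is the worst such design. Its error is of order $m^{-1/(d-1)}$ under optimal tuning, whereas repeated annotation of fewer points attains the minimax rate $m^{-2/(d+2)}$. We give a necessary and sufficient condition for this rate and show that the annotations must cluster, with critical local dimension $d/2$. For $d\ge9$, uniform sampling loses a polynomial factor on every nonconstant Lipschitz soft label function.

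## I. Introduction

A soft label records how annotators would disagree about an image. Estimating it directly takes many annotations per image, which is rarely affordable. Klees et al. [1] proposed probabilistic label spreading (PLS) to reduce this effort. It diffuses each annotation over a nearest neighbor graph, as in [2], and normalizes the accumulated class scores. They proved consistency when the annotated points are drawn uniformly.

In crowdsourcing, however, the annotated points can be chosen. One may annotate many images once, few images repeatedly, or groups of similar images. An experiment in [1] found no benefit from restricting the budget to a subset of the data, which suggests spreading it as widely as possible. We study the geometric question behind this choice: *Which arrangements of the annotations allow label spreading to use its budget optimally?*

The answer is governed by the singularity of the spreading kernel. Near an isolated annotation, PLS essentially copies one annotator's feedback. Suppose that $N$ evenly spread annotations lie within the range of the diffusion. The regions of copied feedback then cover a fraction of order $N^{-2/(d-2)}$ of the data. For $d>4$, this exceeds the variance $1/N$ of an ordinary average. Placing annotations close together makes them average each other inside the singularity.

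Our contributions are the following:

- We prove matching upper and lower risk bounds for every balanced design, for the graph and normalization used in [1].
- We characterize the balanced designs that attain the minimax rate and identify the critical local dimension $d/2$.
- We determine the optimal number of annotations per annotated image, and show that uniform sampling has the worst rate among balanced designs.
- We show that, for $d\ge9$, the loss from uniform sampling occurs for every nonconstant target.

## II. Related Work

**Label Spreading.** The closest work is [1]. It guarantees uniform accuracy on $n$ data points from a budget of order $n^{1-1/(2(d+1))}\log n$. Its follow-up [3] accelerates the linear solver. Spikes at labeled points are known from Laplace learning at low label rates [4], [5], and Poisson learning has been analyzed through singular Green's functions [6]. Active selection of points for a reweighted Laplacian is studied in [7]. We determine how the singularity converts annotation noise into risk, as a function of the design.

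**Laplacian Smoothing and Singular Kernels.** Dimension four is a known threshold for fully supervised Laplacian smoothing. Green et al. [8] prove minimax optimality for $d<4$ and weaker upper bounds for $d\ge4$. Kernel regression with weights $|x|^{-a}$ goes back to Shepard [9]. Belkin et al. [10] prove that a localized version is minimax optimal under random design when $a<d/2$. PLS corresponds to $a=d-2$ and leaves this range at $d=4$. We obtain sharp rates beyond the threshold and show that the design alone can restore optimality.

**Repeated Annotation.** Repeated labeling can help when training classifiers [11], whereas single labels are best when comparing two classifiers [12]. For Lipschitz regression, uniform sampling already permits the minimax rate $m^{-2/(d+2)}$ [13], and adaptive queries do not improve it [14]. The dependence on the design found here is therefore a property of label spreading.

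**Heat Kernel Estimates.** Our kernel bounds use ideas of Nash [15], Moser [16] and Carne [17]. Related estimates appear in [18] for general graphs and in [19] for neighborhood graphs. We prove the version we need and claim no novelty for these techniques.

## III. Method

**Data and Graph.** Let $d\ge3$. The features are $x_q=\Psi(z_q)$, $q=1,\dots,n$, where $z_q\in[0,1]^d$ and $\Psi$ is a bi-Lipschitz map into a Euclidean space of any dimension. Distances $|\cdot|$ and balls refer to the maximum norm on the cube.

Let $1/h\ge8$ be a power of two, and divide the cube into *cells* of side $h$. We call a symmetric affinity matrix $A\in[0,1]^{n\times n}$ with zero diagonal *regular* if:

- (G1) every cell contains $\asymp nh^d$ points;
- (G2) $A_{qi}\gtrsim1$ if $q\ne i$ and $|z_q-z_i|\le2h$, and $A_{qi}=0$ if $|z_q-z_i|>\Lambda h$, for a constant $\Lambda\ge2$.

Suppose that the $z_q$ are i.i.d. with a density bounded above and away from zero, and that $C\log n\le k\le cn$. Then the Gaussian-weighted $k$-NN graph of [1] is regular with probability at least $1-1/n$, with $ck\le nh^d\le k$ (Step 9). All results below hold on every regular graph.

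The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$, $\Psi$ and the constants in the assumptions.

**Task Description.** There are at least two classes. The soft labels are $p_q=p(x_q)$, where $p$ is an $L$-Lipschitz map into the probability simplex and $L>0$ is fixed. A *design* is a list of indices $i_1,\dots,i_m$, with repetitions allowed. We write $\zeta_j=z_{i_j}$. The $j$-th annotator independently returns a one-hot vector $y_j$ with mean $p_{i_j}$.

With degree matrix $D$ and $S=D^{-1/2}AD^{-1/2}$, PLS returns
$$
\hat p_q=\sum_{j=1}^m w_{qj}y_j,\qquad w_{qj}=\frac{(I-\alpha S)^{-1}_{q,i_j}}{\sum_l(I-\alpha S)^{-1}_{q,i_l}}.
$$
Our results also cover the two variants in [1], which use $D^{-1}A$ or divide each column of the inverse by its maximum. The worst-case risk and its optimally tuned value are
$$
R(\alpha)=\sup_p\frac1n\sum_q\mathbb E\|\hat p_q-p_q\|_2^2,\qquad R^*=\inf_{0<\alpha<1}R(\alpha).
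$$

**Variance Inflation of a Design.** For $2h\le b\le1/4$, put
$$N=mb^d,\qquad \alpha_b=1-h^2/b^2.$$
At intensity $\alpha_b$, information spreads over distances of order $b$. A design is *balanced at scale $b$* if every ball of radius $b$ centered in the cube contains $\asymp N$ annotations. Their arrangement at smaller scales is unrestricted.

Define the truncated potential at the $j$-th annotation and the *inflation factor* by
$$
u_j(t)=1+\frac1N\sum_{l:\,|\zeta_l-\zeta_j|\le b}\max\Big\{t,\frac{|\zeta_l-\zeta_j|}{b}\Big\}^{2-d},
\qquad
V(b)=\frac1m\sum_{j=1}^m\int_{h/b}^1\frac{t^{3-d}}{u_j(t)^2}\,dt. \tag{1}
$$
For a balanced design, $u_j\asymp1$ on $[1/2,1]$, so $V(b)\gtrsim1$.

**Theorem 1.** *Let the design be balanced at scale $b$, and let $m\le nb^2$. Then*
$$
R(\alpha_b)\asymp b^2+\frac{V(b)}{mb^d}.
$$
*Moreover, $R(\alpha)\gtrsim V(b)/(mb^d)$ for all $\alpha\le\alpha_b$, and $R(\alpha)\gtrsim b^2$ for all $\alpha\ge\alpha_b$.*

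**Optimal Designs.** Let $b_*=m^{-1/(d+2)}$, so that $b_*^2$ is the minimax rate. Let $N_j(t)$ count the annotations within distance $tb$ of $\zeta_j$.

**Theorem 2.** *Consider a sequence of graphs and designs with $m\to\infty$ that satisfy the assumptions of Theorem 1 at $b=b_*$.*

*(a) Always $R^*\gtrsim b_*^2$. Furthermore, $R^*=O(b_*^2)$ if and only if $V(b_*)=O(1)$.*

*(b) If $N_j(t)\gtrsim Nt^s$ for some fixed $s<d/2$, all $j$ and all $t\in[h/b_*,1]$, then $R^*=O(b_*^2)$.*

*(c) Conversely, let $d\ge5$ and $R^*=O(b_*^2)$. For each $\eta\in(0,1)$ there is a constant $C'$ with the following property. For every $t\in[h/b_*,1/2]$, all but $\eta m$ annotations can be covered by balls of radii $t_\nu b_*$ such that*
$$
t\le t_\nu\le C't^{1/(2d+1)},\qquad \sum_\nu t_\nu^{d/2}\le C'b_*^{-d}.
$$

The domain consists of about $b_*^{-d}$ cubes of side $b_*$. Part (c) is thus a finite-scale form of the statement that, within a typical such cube, most annotations lie on a set of dimension at most $d/2$. All proofs are given in the appendix.

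## IV. Results for Specific Designs

**Repeated Annotation and Uniform Sampling.** A *grid design* divides the cube into $M$ equal subcubes, selects a data point within distance $h$ of each center, and annotates each of these sites $r$ times. Thus $m=Mr$. *Uniform sampling* draws the $i_j$ independently and uniformly, as in [1].

Let $r_*=m^{2/(d+2)}$. For $1\le r\le r_*$, the first row of Table I defines a rate $\psi(m,r)$.

**Table I.** Order of the optimally tuned risk.

| Design | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| Grid, $r\le r_*$ | $m^{-2/5}$ | $\big(\log(er_*/r)/m\big)^{1/3}$ | $\big(mr^{(d-4)/2}\big)^{-1/(d-1)}$ |
| Grid, $r=r_*$ | $m^{-2/5}$ | $m^{-1/3}$ | $m^{-2/(d+2)}$ |
| Uniform sampling | $m^{-2/5}$ | $(\log m/m)^{1/3}$ | $m^{-1/(d-1)}$ |

**Theorem 3.** *Let $m$ be sufficiently large and $h^d\le m^{-2}$. For the $k$-NN graph, $n\ge km^2$ suffices.*

*(a) A grid design has $R^*\asymp\psi(m,r)$ if $r\le r_*$, and $R^*\gtrsim(r/m)^{2/d}$ if $r\ge r_*$.*

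*(b) Uniform sampling has $R^*\asymp\psi(m,1)$ with probability at least $0.99$.*

*(c) Every design balanced at scale $\psi(m,1)^{1/2}$ has $R^*\lesssim\psi(m,1)$.*

For $d\ge4$, the optimal number of annotators per site is therefore of order $m^{2/(d+2)}$. For $d\ge5$, a root mean squared error of $\varepsilon$ costs order $\varepsilon^{-(2d-2)}$ uniform annotations, but only order $\varepsilon^{-(d+2)}$ repeated ones.

**Fixed Soft Labels.** The gap persists when the target is fixed and $\alpha$ is tuned with knowledge of it.

**Theorem 4.** *Let $d\ge5$ and fix a nonconstant Lipschitz $p$. There is $c_p>0$ such that, for all sufficiently large $m$, all regular graphs with $h^d\le m^{-2}$ and all $\alpha\in(0,1)$, uniform sampling satisfies*
$$
\frac1n\sum_q\mathbb E\|\hat p_q-p_q\|_2^2\ge c_p\,m^{-4/(3d-4)}.
$$
*The expectation includes the design.*

For $d\ge9$ we have $4/(3d-4)<2/(d+2)$. The optimal grid design then beats uniform sampling by a power of $m$ on every such target.

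**Uniform Accuracy.** Repetition also gives a guarantee of the type in [1, Theorem 1], with a budget independent of $n$.

**Corollary 5.** *Let $\varepsilon,\delta\in(0,1/2)$ and $h\le c\varepsilon$. There are an $\alpha$ and a grid design with $m\lesssim\varepsilon^{-(d+2)}\log\frac1{\varepsilon\delta}$ such that $\max_q\|\hat p_q-p_q\|_2\le\varepsilon$ with probability at least $1-\delta$.*

## V. Limitations

The results concern rates, their constants depend on the intrinsic dimension, and we report no experiments. Our domain assumption is stronger than that of [1]. Theorem 2 characterizes optimality among designs balanced at scale $b_*$, and we do not treat adaptive designs.

The effect also requires a graph that is fine compared with the spreading range. If $h\asymp b$, then $V(b)\asymp1$ for every balanced design, but $k$ must then grow linearly with $n$ at a fixed budget. The subset experiment in [1], with a budget of 10%, lies outside the regime of Theorem 3.

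## VI. Conclusion

We asked which arrangements of annotations let label spreading use its budget optimally. For balanced designs, the potential integral (1) gives the answer. On large, sparse graphs of dimension at least four, the budget should cover the data evenly at the spreading scale and cluster below it. Repeating each query about $m^{2/(d+2)}$ times achieves this without changing the graph or the solver.

## References

[1] J. Klees, T. Riedlinger, P. Stehr, B. Böddecker, D. Kondermann, M. Rottmann, "Probabilistic label spreading: Efficient and consistent estimation of soft labels with epistemic uncertainty on graphs," arXiv:2602.04574, 2026.

[2] D. Zhou, O. Bousquet, T. N. Lal, J. Weston, B. Schölkopf, "Learning with local and global consistency," NIPS, 2003.

[3] A. van Betteray, J. Klees, M. Schäfers, M. Rottmann, "Algebraic multigrid acceleration for efficient label spreading," arXiv:2608.26309, 2026.

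[4] B. Nadler, N. Srebro, X. Zhou, "Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data," NIPS, 2009.

[5] J. Calder, D. Slepčev, M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

[6] L. Bungert, J. Calder, M. Mihailescu, K. Houssou, A. Yuan, "Convergence rates for Poisson learning to a Poisson equation with measure data," arXiv:2407.06783, 2024.

[7] K. Miller, J. Calder, "Poisson reweighted Laplacian uncertainty sampling for graph-based active learning," arXiv:2210.15786, 2022.

[8] A. Green, S. Balakrishnan, R. J. Tibshirani, "Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs," arXiv:2106.01529, 2021.

[9] D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," ACM National Conference, 1968.

[10] M. Belkin, A. Rakhlin, A. B. Tsybakov, "Does data interpolation contradict statistical optimality?" arXiv:1806.09471, 2018.

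[11] V. Sheng, F. Provost, P. Ipeirotis, "Get another label? Improving data quality and data mining using multiple, noisy labelers," KDD, 2008.

[12] F. Dorner, M. Hardt, "Don't label twice: Quantity beats quality when comparing binary classifiers on a budget," arXiv:2402.02249, 2024.

[13] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," Ann. Statist., 1982.

[14] R. Castro, R. Willett, R. Nowak, "Faster rates in regression via active learning," NIPS, 2005.

[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," Amer. J. Math., 1958.

[16] J. Moser, "On Harnack's theorem for elliptic differential equations," Comm. Pure Appl. Math., 1961.

[17] T. K. Carne, "A transmutation formula for Markov chains," Bull. Sci. Math., 1985.

[18] T. Delmotte, "Parabolic Harnack inequality and estimates of Markov chains on graphs," Rev. Mat. Iberoam., 1999.

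[19] P. Gupta, H.-S. Tran, S. Ghosh, "Sampling with graph wavelet kernels: Optimality and adaptivity to regularity and geometry," arXiv:2611.29992, 2026.

## Appendix

### A. Overview

> **Idea.** The spreading kernel behaves like a Newtonian potential cut off at range $b$. We compare it with an explicit kernel and show that lowering $\alpha$ cannot reduce the variance by more than a constant factor. We then sum the variance over shells around each annotation. On a shell, the denominator of PLS is typically comparable to the truncated potential, which produces (1).
>
> Steps 1–5 prove Theorem 1 and Corollary 5. Steps 6–8 prove Theorems 2–4. Step 9 verifies graph regularity, and Step 10 proves the kernel lemma.

### B. Proofs

**Step 1 – The spreading kernel**

Let $P=D^{-1}A$ and $\pi_q=D_{qq}/\operatorname{tr}D$. Regularity gives $D_{qq}\asymp nh^d$ and $\pi_q\asymp1/n$. Inner products and norms of functions on the graph refer to $\pi$. Define the symmetric kernels
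$$
\kappa_t(q,i)=\frac{(P^t)_{qi}}{\pi_i},\qquad G_\alpha=h^2\sum_{t\ge0}\alpha^t\kappa_t.
$$
Put $\beta=h/\sqrt{1-\alpha}$ for $\alpha\ge1/2$, and $\beta=h/\log_2(1/\alpha)$ otherwise. Then $\beta$ increases with $\alpha$ and equals $b$ at $\alpha_b$.

Let $\rho_{qi}=\max\{h,|z_q-z_i|\}$ for $q\ne i$, and $\rho_{qq}=(nh^2)^{-1/(d-2)}$. Since all cells are nonempty, $n\ge h^{-d}$ and hence $\rho_{qq}\le h$.

**Lemma 1.**

*(a) If $\beta\le1$, then $G_\alpha(q,q)\asymp\rho_{qq}^{2-d}$ and, for $q\ne i$,*
$$
\rho_{qi}^{2-d}e^{-C\rho_{qi}/\beta}\lesssim G_\alpha(q,i)\lesssim\rho_{qi}^{2-d}e^{-c\rho_{qi}/\beta}.
$$
*(b) If $\beta\ge1$, then $G_\alpha(q,i)\asymp\rho_{qi}^{2-d}+\beta^2$.*

*(c) Let $K_\alpha=(1-\alpha)h^{-2}G_\alpha$. For $\alpha'\le\alpha$, there is a stochastic matrix $T$ with $K_\alpha=TK_{\alpha'}$.*

*(d) The spectral gap of $I-P$ is $\gtrsim h^2$.*

We have $(I-\alpha S)^{-1}_{qi}=h^{-2}\sqrt{\pi_q\pi_i}\,G_\alpha(q,i)$. By the lemma, all column maxima of this matrix are comparable. Every variant of PLS therefore has weights
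$$
w_{qj}=\frac{g_{qj}}{\sum_lg_{ql}},\qquad g_{qj}=a_{i_j}G_\alpha(q,i_j),\qquad a_i\asymp1,
$$
where the $a_i$ do not depend on the design.

Write $B(i,\rho)=\{q:|z_q-z_i|\le\rho\}$. For $\rho\ge h$, (G1) and summation over dyadic shells give
$$
\#B(i,\rho)\asymp n\min\{1,\rho\}^d,\qquad \frac1n\sum_{q\in B(i,\rho)}\rho_{qi}^{2-d}\lesssim\rho^2. \tag{2}
$$

**Step 2 – Upper bounds at $\alpha_b$**

Define
$$
f(\rho)=\rho^{2-d}(1+\rho/b)^{-4},\quad f_{qj}=f(\rho_{q,i_j}),\quad F_q=\sum_jf_{qj},\quad v_q=\frac{\sum_jf_{qj}^2}{F_q^2}.
$$
By covering and packing, a design balanced at scale $b$ has $\asymp m\rho^d$ annotations in every ball of radius $\rho\in[b,1]$. Summing over shells yields
$$
\sum_{j:\,\rho_{q,i_j}>b}f_{qj}\,\frac{\rho_{q,i_j}}b\lesssim mb^2\lesssim\sum_{j:\,\rho_{q,i_j}\le b}f_{qj}. \tag{3}
$$
At $\alpha_b$, Lemma 1 gives $g_{qj}\lesssim f_{qj}$, with the reverse inequality when $\rho_{q,i_j}\le b$. By (3), $w_{qj}\lesssim f_{qj}/F_q$. Hence
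$$
\sum_jw_{qj}|\zeta_j-z_q|\lesssim b,\qquad \sum_jw_{qj}^2\lesssim v_q. \tag{4}
$$
For every $\alpha$, independence of the annotations gives
$$
\mathbb E\|\hat p_q-p_q\|_2^2=\Big\|\sum_jw_{qj}(p_{i_j}-p_q)\Big\|_2^2+\sum_jw_{qj}^2\big(1-\|p_{i_j}\|_2^2\big). \tag{5}
$$
Thus $R(\alpha_b)\lesssim b^2+\frac1n\sum_qv_q$.

To prove Corollary 5, take a grid with $M^{-1/d}=b\ge4h$, where $b\asymp\varepsilon$ is small enough that (4) bounds the bias by $\varepsilon/2$. This grid is balanced at scale $b$. Each $\hat p_q$ is a convex combination of the $M$ site histograms. By McDiarmid's inequality, a histogram deviates from its mean by more than $r^{-1/2}+x$ with probability at most $e^{-rx^2}$. A union bound with $r=\lceil C\varepsilon^{-2}\log(M/\delta)\rceil$ proves the corollary.

**Step 3 – Lowering $\alpha$ does not reduce the variance**

We show that
$$
\sum_jw_{qj}^2\gtrsim v_q\qquad\text{for all }\alpha\le\alpha_b. \tag{6}
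$$
Fix $q$, omit it from the notation, and order the annotations by $\rho_j=\rho_{q,i_j}$. In this step, norms are unweighted norms on $\mathbb R^m$.

Let $\Gamma\ge2$ be a sufficiently large constant. If $\rho_l\ge\Gamma\rho_j$, then $i_l\ne q$. Since $\beta\le b$, Lemma 1 gives
$$
\frac{g_l}{f_l}\lesssim(1+\rho_l/b)^4e^{-c\rho_l/\beta}\lesssim e^{-c\rho_l/(2\beta)}\le e^{-C\rho_j/\beta}\lesssim\frac{g_j}{f_j}. \tag{7}
$$
Let $\mu$ be the first index with $\sum_{j\le\mu}f_j^2\ge\|f\|_2^2/2$. The indices $j\ge\mu$ also carry at least half of $\|f\|_2^2$, so $\|f\|_2^2\le2f_\mu F$.

On $J=\{l:\rho_l<\Gamma\rho_\mu\}$ we have $f_l\gtrsim f_\mu$. Hence $\#J\lesssim F/f_\mu\le2/v_q$, and Cauchy–Schwarz gives $\sum_{l\in J}g_l\lesssim\|g\|_2/\sqrt{v_q}$.

Put $\theta=\min_{j\le\mu}g_j/f_j$. Then $\|g\|_2\ge\theta\|f\|_2/\sqrt2$. By (7),
$$
\sum_{l\notin J}g_l\lesssim\theta F\lesssim\|g\|_2/\sqrt{v_q}.
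$$
Adding the two estimates proves (6). Applying (5) to the constant soft label $(1/2,1/2,0,\dots)$ now gives $R(\alpha)\gtrsim\frac1n\sum_qv_q$ for $\alpha\le\alpha_b$.

**Step 4 – From the variance to the potential integral**

Set
$$
U_j(\rho)=mb^2u_j(\rho/b)=mb^2+\sum_{l:\,|\zeta_l-\zeta_j|\le b}\max\{\rho,|\zeta_l-\zeta_j|\}^{2-d}.
$$
Then $U_j(2\rho)\asymp U_j(\rho)$, and a change of variables gives
$$
\frac{V(b)}N=\sum_j\int_h^b\frac{\rho^{3-d}}{U_j(\rho)^2}\,d\rho. \tag{8}
$$
For $h\le\rho\le b$ and $B=B(i_j,\rho)$, we claim that
$$
\min_{q\in B}F_q\gtrsim U_j(\rho),\qquad\frac1{\#B}\sum_{q\in B}F_q\lesssim U_j(\rho). \tag{9}
$$
The first bound follows from (3) and $\rho_{q,i_l}\le2\max\{\rho,|\zeta_l-\zeta_j|\}$.

For the second, the average of $f_{ql}$ over $B$ is $\lesssim f(\max\{\rho,|\zeta_l-\zeta_j|\})$. This follows from (2) when $|\zeta_l-\zeta_j|\le2\rho$, and holds pointwise otherwise. Sum over $l$, using (3) for the annotations beyond distance $b$.

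We now bound $\frac1n\sum_qv_q=\sum_j\frac1n\sum_qf_{qj}^2/F_q^2$ from above. For each $j$:

- The term $q=i_j$ contributes at most $1/n$.
- For dyadic $\rho\in[h,b]$, the other points with $\rho/2<\rho_{q,i_j}\le\rho$ contribute $\lesssim\rho^{4-d}/U_j(\rho)^2$, by (2) and (9).
- The remaining points are at distance more than $b/2$ and contribute $\lesssim b^{4-d}/(mb^2)^2=1/(mN)$.

For the lower bound, note that
$$
f_{qj}^2\gtrsim\int_h^b\mathbf 1\{q\in B(i_j,\rho)\}\,\rho^{3-2d}\,d\rho.
$$
By Jensen's inequality and (9), $\frac1n\sum_{q\in B(i_j,\rho)}F_q^{-2}\gtrsim\rho^d/U_j(\rho)^2$. Using (8) and $V(b)\gtrsim1$, we conclude that
$$
\frac{V(b)}N\lesssim\frac1n\sum_qv_q\lesssim\frac{V(b)}N+\frac mn. \tag{10}
$$

**Step 5 – Bounding the bias from below**

Let $\alpha\ge\alpha_b$ and put $\gamma=\beta^2\mathbf 1\{\beta>1\}$. Since $b\le1/4$, the cube contains a point at distance $2b$ from $z_q$. Balance therefore gives $\gtrsim N$ annotations at distances in $[b,3b]$. By Lemma 1, their scores $g_{qj}$ sum to $\gtrsim N(b^{2-d}+\gamma)$.

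By Lemma 1 and (2), the total score from distances less than $b$, averaged over $q$, is $\lesssim m(b^2+b^d\gamma)=N(b^{2-d}+\gamma)$. Markov's inequality shows that at least half of all $q$ satisfy
$$
\omega_q:=\sum_{j:\,|\zeta_j-z_q|\ge b}w_{qj}\gtrsim1.
$$

Partition $\mathbb R^d$ into cubes of side $b$ with a uniform random shift, and give the cubes independent uniform signs. Let $\epsilon(z)$ be the sign at $z$, and let $\Delta(z)$ be the distance from $z$ to the boundary of its cube. The function $\xi=\epsilon\Delta$ is 1-Lipschitz, and $\bar\Delta=\mathbb E\Delta(z)\asymp b$ does not depend on $z$.

The expectation $\mathbb E[\epsilon(z_q)\xi(\zeta_j)]$ is at most $\bar\Delta$, and it vanishes when $|\zeta_j-z_q|\ge b$. Therefore
$$
\mathbb E\Big[\epsilon(z_q)\Big(\xi(z_q)-\sum_jw_{qj}\xi(\zeta_j)\Big)\Big]\ge\bar\Delta\,\omega_q.
$$
The soft labels $(1/2+c\xi,1/2-c\xi,0,\dots)$ are admissible for small $c$. By Cauchy–Schwarz, some realization has mean squared bias $\gtrsim b^2$. Thus $R(\alpha)\gtrsim b^2$.

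Together with Steps 2 and 3, (10) and $m/n\le b^2$, this proves Theorem 1. ∎

**Step 6 – Proof of Theorem 2**

(a) At $b_*$ we have $1/N=b_*^2$. Theorem 1 gives both the lower bound and sufficiency.

For necessity, suppose that $R^*\le Hb_*^2$. The design is balanced at scale $b=\lambda b_*$, with constants independent of $\lambda\ge1$. Fix $\lambda$ large in terms of $H$. For large $m$, Theorem 1 gives
$$R^*\gtrsim\min\{\lambda^2b_*^2,\;V(b)/(mb^d)\},$$
which forces $V(b)/(mb^d)\lesssim Hb_*^2$.

The annotations at distances in $(b_*,b]$ contribute $\lesssim mb^2$ to $U_j$. Passing from $b_*$ to $b$ thus increases $U_j$ by a factor $\lesssim\lambda^2$. By (8), $V(b_*)\lesssim H\lambda^4$.

(b) We have $u_j(t)\ge t^{2-d}N_j(t)/N\gtrsim t^{2-d+s}$. Hence $V(b_*)\lesssim\int_0^1t^{d-1-2s}\,dt<\infty$.

(c) By (a), $V(b_*)\le H$ for some constant $H$. For all but $\eta m$ indices $j$, the integral in (1) is at most $H/\eta$. Restrict it to $[t,2t]$. Since $u_j$ is nonincreasing, these indices satisfy
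$$
u_j(t)\gtrsim\theta t^{2-d/2},\qquad\theta=\sqrt{\eta/H}.
$$
On the other hand, $u_j(t)\lesssim\sum_ss^{2-d}N_j(s)/N$, where $s$ runs over $1$ and the numbers $t,2t,4t,\dots$ below $1$. For $d\ge5$,
$$
\sum_ss^{2-d/2}(s/t)^{1/4}\lesssim t^{2-d/2}.
$$
Consequently, some $s_j\in[t,1]$ satisfies
$$
N_j(s_j)\gtrsim\theta Ns_j^{d/2}(s_j/t)^{1/4}.
$$
Since $N_j(s_j)\lesssim N$, we obtain $s_j\lesssim(t/\theta^4)^{1/(2d+1)}$.

Consider the balls with centers $\zeta_j$ and radii $s_jb_*$. By the Vitali covering lemma, there is a disjoint subfamily whose triples cover all of them. Disjointness gives $\sum\theta Ns_j^{d/2}\lesssim m$ over this subfamily. As $m/N=b_*^{-d}$, the tripled balls have the stated properties. ∎

**Step 7 – Proof of Theorem 3**

For $r\le r_*$, put $b=\psi(m,r)^{1/2}\ge b_*$ and $\tau=(r/N)^{1/(d-2)}\le1$. For large $m$ we have $2h\le b\le1/4$. Also $m\le nb^2$, since $n\ge h^{-d}\ge m^2$. If $d\ge4$, then
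$$
(\tau b)^d\ge N^{-2/(d-2)}/m\ge m^{-2}\ge h^d. \tag{11}
$$
Splitting the following integral at $\tau$ gives
$$
\mathcal I:=\int_{h/b}^1\frac{t^{3-d}\,dt}{(1+(\tau/t)^{d-2})^2}\asymp
\begin{cases}1,&d=3,\\ \log(e/\tau),&d=4,\\ \tau^{4-d},&d\ge5.\end{cases}
$$
Substituting $b$ shows that $\mathcal I/N\asymp b^2$ in each case. By Theorem 1, a design balanced at scale $b$ has $R^*\lesssim b^2$ if $V(b)\lesssim\mathcal I$, and $R^*\gtrsim b^2$ if $V(b)\gtrsim\mathcal I$.

(a) The grid is balanced because $4h\le M^{-1/d}\le b$. The site of annotation $j$ contributes $(\tau/t)^{d-2}$ to $u_j(t)$. The other sites contribute $\lesssim rMb^d/N=1$. Hence $V(b)\asymp\mathcal I$.

For $r\ge r_*$, let $\xi$ be the distance to the nearest site, and use the soft labels $(1/2+c\xi,1/2-c\xi,0,\dots)$. The estimate has mean $(1/2,1/2,0,\dots)$ everywhere. By (2), $\xi\gtrsim M^{-1/d}$ on at least half of the data. Hence $R^*\gtrsim M^{-2/d}$.

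(c) Take $r=1$. The term $l=j$ in (1) gives $u_j(t)\ge1+(\tau/t)^{d-2}$ for every design. Thus $V(b)\le\mathcal I$.

(b) Again take $r=1$. Apply Chernoff's bound to the dyadic cubes with side in $(b/2,b]$. The design is balanced with probability at least $1-Cme^{-cN}$, which tends to one. Part (c) then gives the upper bound.

Let $e_j$ be the contribution of the terms $l\ne j$ to $u_j(h/b)$. By (2), $\mathbb Ee_j\lesssim1$. By Markov's inequality, with probability at least $0.995$, at least half of the $e_j$ are bounded by a constant. These indices satisfy $u_j(t)\lesssim1+(\tau/t)^{d-2}$, so $V(b)\gtrsim\mathcal I$. ∎

**Step 8 – Proof of Theorem 4**

For a constant $\lambda\ge1$ to be chosen depending on $p$, put
$$
b=\lambda m^{-1/(3d-4)},\qquad \tau=N^{-1/(d-2)}=\lambda^{-d/(d-2)}m^{-2/(3d-4)},\qquad\ell=\tau b.
$$
Then $m\ell^d=\tau^2\to0$ and $\ell^{2-d}=mb^2$. As in (11), $\ell\ge h$.

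*Case $\alpha\le\alpha_b$.* The function $p$ is continuous and nonconstant on a connected set. Hence $1-\|p\|_2^2\ge c_p$ on some fixed ball. Fix $q$ in the concentric ball of half the radius.

Let $E_j$ be the event that $i_j\in B(q,\ell)$, no other annotation lies in $B(q,\Gamma\ell)$, and $\sum_{l\ne j}f_{ql}\le Cmb^2$. We have $\mathbb Ef_{ql}\lesssim b^2$. Independence, a union bound and Markov's inequality give $\mathbb P(E_j)\gtrsim\ell^d$ for large $C$ and $m$.

On $E_j$ we have $f_{qj}\gtrsim mb^2$, so (7) gives $w_{qj}\gtrsim1$. By (5), the error at $q$ is at least $c_pm\ell^d=c_p\tau^2$. These $q$ form a fixed positive fraction of the data, which proves the claim in this case.

*Case $\alpha\ge\alpha_b$.* Let $\varphi$ be a nonconstant coordinate of $p$ and $\hat\varphi$ its estimate. Define
$$
Z_q=\frac1m\sum_ja_{i_j}K_\alpha(q,i_j),\qquad
Y_q=\mathbb E[Z_q(\hat\varphi_q-\varphi_q)]=\frac1n\sum_ia_iK_\alpha(q,i)(\varphi_i-\varphi_q).
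$$
By symmetry,
$$
-\frac1n\sum_qa_q\varphi_qY_q=\frac1{2n^2}\sum_{q,i}a_qa_iK_\alpha(q,i)(\varphi_i-\varphi_q)^2
\gtrsim\big\langle\varphi,\varphi-(1-\alpha)(I-\alpha P)^{-1}\varphi\big\rangle.
$$
A nonzero eigenvalue $\mu\gtrsim h^2$ of $I-P$ enters the last form with the factor $\alpha\mu/(1-\alpha+\alpha\mu)\gtrsim b^2$. For small $h$, (G1) gives $\operatorname{Var}_\pi\varphi\ge c_p$. Therefore $\frac1n\sum_q|Y_q|\ge c_pb^2$.

Since $\mathbb EZ_q\lesssim1$ and $|\hat\varphi_q-\varphi_q|\le1$,
$$
|Y_q|\lesssim\mathbb E|\hat\varphi_q-\varphi_q|+\mathbb E|Z_q-\mathbb EZ_q|.
$$
We claim that the last term is $\lesssim\tau$, uniformly in $q$. By Lemma 1(c), it suffices to prove this with the same $a_i$ and the kernel $K_{\alpha_b}(q,i)\lesssim b^{-2}\rho_{qi}^{2-d}$. Annotations in $B(q,\ell)$ contribute an expectation $\lesssim\ell^2/b^2=\tau^2$, by (2). The remaining sum has variance $\lesssim\ell^{4-d}/(mb^4)=\tau^2$, since $d\ge5$. This proves the claim.

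The root mean squared error is thus at least $c_pb^2-C\tau$, with constants independent of $\lambda$. Choosing $\lambda$ large completes the proof. ∎

**Step 9 – Regularity of the $k$-NN graph**

The graph of [1] symmetrizes the weights $\exp(-\|x_q-x_i\|_2^2/(2\sigma^2))$ on $k$-NN pairs, where $\sigma^2$ is the mean squared $k$-NN radius. Choose dyadic $h$ with $2^{-d}c_1k<nh^d\le c_1k$, for a small constant $c_1$.

Let $p_{\min},p_{\max}$ bound the density. By Chernoff's bound, if $k\ge C\log n$, then with probability at least $1-1/n$ every cell contains between $p_{\min}nh^d/2$ and $2p_{\max}nh^d$ points. This is (G1).

The Euclidean ball of radius $2h\operatorname{Lip}(\Psi)$ about $x_q$ meets the images of boundedly many cells. For small $c_1$, it therefore contains at most $k$ points. The ball of radius $Ch$ contains more than $k$ points. All $k$-NN radii, and hence $\sigma$, lie between these two radii, and (G2) follows.

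**Step 10 – Proving Lemma 1**

*Part (c).* Take
$$
T=\frac{1-\alpha}{1-\alpha'}\Big(I+(\alpha-\alpha')(I-\alpha P)^{-1}P\Big).
$$
This matrix is nonnegative with row sums one, and the resolvent identity gives $K_\alpha=TK_{\alpha'}$.

*Poincaré inequality and part (d).* Let $Q$ be a cube of side $\rho$ made of cells. Put $\mathcal E_Q(\varphi)=\frac12\sum_{q,i\in Q}\pi_qP_{qi}(\varphi_q-\varphi_i)^2$, and write $\mathcal E$ for the whole cube. Distinct points in equal or face-adjacent cells satisfy $\pi_qP_{qi}\gtrsim1/(n^2h^d)$.

For two such cells, the average of $(\varphi_q-\varphi_i)^2$ is the sum of the two variances within the cells and the squared difference of their means. The grid of cells has spectral gap $\gtrsim h^2/\rho^2$. With $\varphi_Q$ the $\pi$-mean on $Q$, it follows that
$$
\sum_{q\in Q}\pi_q(\varphi_q-\varphi_Q)^2\lesssim(\rho/h)^2\mathcal E_Q(\varphi). \tag{12}
$$
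Taking $\rho=1$ proves (d). Inequality (12) also holds with $P^2$ in place of $P$, because paths through a third cell touching both cells give the same lower bound on the entries.

*Uniform bound.* Let $s_t=\|\kappa_t(\cdot,q)\|_2^2$. This sequence is nonincreasing, and $s_1\le\max\kappa_1\lesssim h^{-d}$. Apply (12) for $P^2$ on all dyadic cubes of side $\rho\in[h,1]$. Since $\|\kappa_t(\cdot,q)\|_1=1$,
$$
s_t\le C_0(\rho/h)^2(s_t-s_{t+1})+C_0\rho^{-d}.
$$
As long as $s_t\ge2C_0\rho^{-d}$, each step multiplies it by at most $1-h^2/(2C_0\rho^2)$. Proceeding through $\rho=h,2h,\dots,1$, this level is reached within $O(\rho^2/h^2)$ steps in total. By the semigroup property and Cauchy–Schwarz,
$$
\kappa_t(q,i)\lesssim\min\{1,h\sqrt t\}^{-d}\qquad(t\ge1). \tag{13}
$$

*Gaussian bound.* Carne's identity [17] states that $P^t=\mathbb E\,\mathcal T_{|X_t|}(P)$, where $X_t$ is simple random walk on $\mathbb Z$ and $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. Since $\|\mathcal T_j(P)\|\le1$, sets $E,E'$ at distance at least $\Delta$ satisfy
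$$
\langle\mathbf 1_E,P^t\mathbf 1_{E'}\rangle\le2\sqrt{\pi(E)\pi(E')}\,e^{-\Delta^2/(2\Lambda^2h^2t)}. \tag{14}
$$
Start the graph walk at $q$ and let $\lambda\ge2\Lambda$. For $0\le\nu\le\lceil\log_2t\rceil$, put
$$
t_\nu=\lceil2^{-\nu}t\rceil,\qquad\ell_\nu=2^{-\nu/4}\lambda h\sqrt t,\qquad\lambda_\nu=\frac{\ell_\nu}{h\sqrt{t_\nu}}\asymp2^{\nu/4}\lambda.
$$
At the last index, $t_\nu=1$ and the walk lies in $B(q,\ell_\nu)$. If it lies outside $B(q,\ell_0)$ at time $t$, then for some $\nu$ and some $j\ge1$ it is in $B(q,\ell_{\nu+1})$ at time $t_{\nu+1}$ and at distance in $(j\ell_\nu,(j+1)\ell_\nu]$ at time $t_\nu$.

By (2), (13) and (14), this event has probability $\lesssim(j\lambda_\nu)^de^{-cj^2\lambda_\nu^2}$. Summing over $j$ and $\nu$, the displacement at time $t$ exceeds $\lambda h\sqrt t$ with probability $\lesssim e^{-c\lambda^2}$. For $\lambda<2\Lambda$ this bound is trivial.

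Now split a walk from $q$ to $i$ at time $\lfloor t/2\rfloor$. The intermediate point is at distance at least $|z_q-z_i|/2$ from one endpoint. Apply the displacement bound to that half and (13) to the other. Including the immediate case $t=1$, we obtain
$$
\kappa_t(q,i)\lesssim\min\{1,h\sqrt t\}^{-d}e^{-c\rho^2/(h^2t)},\qquad \rho=\max\{h,|z_q-z_i|\}. \tag{15}
$$

*Upper bounds for $\alpha\ge1/2$.* Write $s=h^2t$, so that $\alpha^t\le e^{-s/\beta^2}$. If $\beta\le1$, then $e^{-s/(2\beta^2)}\min\{1,s\}^{-d/2}\lesssim s^{-d/2}$. Using $s/\beta^2+\rho^2/s\ge2\rho/\beta$, we get
$$
\alpha^t\kappa_t(q,i)\lesssim s^{-d/2}e^{-c\rho^2/s}e^{-c\rho/\beta}.
$$
Multiplying by $h^2$ and summing over $t\ge1$ gives $\lesssim\rho^{2-d}e^{-c\rho/\beta}$, since $d\ge3$. If $\beta\ge1$, use $\min\{1,s\}^{-d/2}\le s^{-d/2}+1$ to obtain $\lesssim\rho^{2-d}+\beta^2$.

The term $t=0$ occurs only on the diagonal. It equals $h^2/\pi_q\asymp nh^2=\rho_{qq}^{2-d}$, and $nh^2\ge h^{2-d}$. This also proves the diagonal estimate in (a).

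*A weak Harnack inequality.* Let $\alpha\ge1/2$ and $h\le\rho\le\beta\le1$, and let $H\ge1$ be an integer. Suppose that $g>0$, $\alpha Pg\le g$, and $g\ge1$ on a set $E\subset B(q,H\rho)$ with $\pi(E)\ge\rho^d/H$. We claim that
$$
g(q)\ge c_H. \tag{16}
$$
For any positive function $\chi$, we have $\sum_{l,i}\pi_lP_{li}\chi_l^2g_i/g_l\le\|\chi\|_2^2/\alpha$. Put $\omega=\log(g/\chi)$. Symmetrizing and using $\cosh x\ge1+x^2/2$ gives
$$
\frac12\sum_{l,i}\pi_lP_{li}\chi_l\chi_i(\omega_l-\omega_i)^2\le(\alpha^{-1}-1)\|\chi\|_2^2+\mathcal E(\chi).
$$
For an integer $j\ge H$, take $\chi_i=e^{-|z_i-z_q|/(j\rho)}$. Choose a cube of cells $Q_j\supset B(q,j\rho)$ with side $\lesssim j\rho$. On this cube, $\chi\asymp1$. Both the right-hand side above and $\mathcal E_{Q_j}(\log\chi)$ are $\lesssim(h/\rho)^2(j\rho)^d$.

The same bound therefore holds for $\mathcal E_{Q_j}(\varphi)$, where $\varphi=\max\{0,-\log g\}$. Since $\varphi=0$ on $E$, (12) gives $\varphi_{Q_j}^2\lesssim Hj^{d+2}$. Hence $\sum_{i\in Q_j}\pi_i\varphi_i\lesssim\sqrt H\,j^{2d}\rho^d$.

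For $t=\lceil\rho^2/h^2\rceil$, summing (15) over shells now yields $P^t\varphi(q)\le C_H$. Since $\alpha^t\gtrsim1$, Jensen's inequality gives
$$
g(q)\ge\alpha^tP^tg(q)\ge\alpha^te^{-P^t\varphi(q)}\ge c_H.
$$

*Lower bounds for $\alpha\ge1/2$.* First let $\beta\le1$. The function $g=G_\alpha(\cdot,i)$ is positive and satisfies $\alpha Pg\le g$. Suppose that $q\ne i$ and $\rho=\rho_{qi}\le\beta$. Put $t=\lceil\rho^2/h^2\rceil$ and
$$
g_0=h^2\sum_{s=t}^{2t}\alpha^s\kappa_s(\cdot,i)\le g.
$$
Then $\|g_0\|_1\gtrsim\rho^2$, while (15) gives $g_0(l)\lesssim\rho^{2-d}e^{-c|z_l-z_i|^2/\rho^2}$. At least half of the mass lies in $B(i,C\rho)$. Thus $g_0\gtrsim\rho^{2-d}$ on a subset of this ball of measure $\gtrsim\rho^d$. By (16), $G_\alpha(q,i)\gtrsim\rho^{2-d}$.

For larger distances, use dyadic cubes with side in $(\beta/2,\beta]$. On the cube containing $i$, we have shown that $g\gtrsim\beta^{2-d}$. By (16), the minimum of $g$ loses at most a constant factor between touching cubes. A chain of $O(\rho_{qi}/\beta)$ cubes gives the lower bound in (a).

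If $\beta\ge1$, monotonicity gives $G_\alpha(q,i)\ge G_{1-h^2}(q,i)\gtrsim\rho_{qi}^{2-d}$. By (c), also $K_\alpha\ge\min K_{1-h^2}\gtrsim1$, so $G_\alpha\gtrsim\beta^2$. This proves (b).

*The case $\alpha<1/2$.* The diagonal estimate follows from the term $t=0$ and (13). For $q\ne i$, put $\rho=\rho_{qi}$. We have $\kappa_t(q,i)\lesssim h^{-d}$, and $\kappa_t(q,i)=0$ for $t<\rho/(\Lambda h)$.

Conversely, the cells of $q$ and $i$ are joined by $t$ moves between distinct touching cells, for some $1\le t\le3\rho/h$. Each move has probability at least $c$, so $\kappa_t(q,i)\ge c^th^{-d}$. Hence
$$
h^{2-d}(c\alpha)^{3\rho/h}\lesssim G_\alpha(q,i)\lesssim h^{2-d}\alpha^{\rho/(\Lambda h)}.
$$
Here $\alpha=2^{-h/\beta}$ and $\beta\le h$. The factors $c^{3\rho/h}$ and $(\rho/h)^{d-2}$ can therefore be absorbed into the exponentials, which proves (a). ∎
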